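# Recurrent Event Analysis with Smooth Subject-Specific Baselines: Identification and Minimax Estimation of Nonlinear Count Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Meng, Tang, Xu and Zhu (2025) model the mean number of recurrent events by an ordinary differential equation whose right-hand side is a baseline rate times an unknown function of the current mean. This function resembles an effect of past events on future risk, but a mean function cannot separate such an effect from heterogeneity between subjects. We study the subject-level version of their model, with intensity $\xi(t)q_{N(t-)}$. Each subject has an unobserved baseline function $\xi(\cdot)$, which has an unspecified distribution, does not react to the events, and may influence censoring. If $\xi$ has a finite integrated third moment and is smoother than Brownian motion in mean square, we prove that $q$ is identified up to scale unless it is affine in the count. The affine case is Feller's classical counterexample, and identification fails at Brownian order of smoothness. For bounded baselines with mean-square Sobolev smoothness $s$, and bounded rates separated from the affine case, the minimax rate for a ratio $q_j/q_0$ is $n^{-(2s-1)/(4s+1)}$ when $s>1/2$ and $1/\log n$ when $s=1/2$. When $s<1/2$ the minimax risk does not tend to zero. A closed-form estimator based on short gap times attains these rates. We also give a rate-optimal test for nonlinear count dependence, confidence intervals for $s>1/2$, and an extension to terminal events under a rank condition.

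**Keywords:** Recurrent event analysis; True and apparent contagion; Time-varying frailty; Informative censoring; Identifiability; Minimax rate.

## 1 Introduction

Patients who have been admitted to hospital often are likely to be admitted again, and the same pattern appears for infections, insurance claims and equipment failures. It has two explanations. Each event may change the risk of the next one, which is called event dependence or true contagion. Alternatively, the events may only reveal a risk that was already high. The distinction matters in practice, because preventing one event prevents later ones only under the first explanation.

Building on Tang et al. (2023), Meng et al. (2025) proposed a framework that leaves the dependence among events unspecified. Their conditional mean function solves the ordinary differential equation (ODE)
$$\mu_x'(t)=\alpha(t)\exp(x^\top\beta)\,\bar q(\mu_x(t)),\qquad \mu_x(0)=0, \tag{1}$$
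with both $\alpha$ and $\bar q$ unknown. They find a non-constant $\bar q$ in data on intensive care readmissions, and they propose frailty-dependent censoring and coupled terminal events as further problems. However, every solution of (1) is also the mean of a Poisson process. A non-constant $\bar q$ therefore does not show that one readmission affects the next.

Whether full event histories can show this is an old question. Feller (1943) observed that a birth process with linearly increasing rates cannot be distinguished from a gamma mixture of Poisson processes; see also Lundberg (1940), Bates and Neyman (1952) and Cane (1977). Positive results have mainly relied on heterogeneity that is constant over time or within spells. Examples include Heckman and Borjas (1980), Honoré (1993), the tests for count dependence of Abbring et al. (2003), the gamma frailty model of Peña et al. (2007), and the moment restrictions of Bonhomme et al. (2025). That assumption excludes patients whose underlying conditions change at different speeds.

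Time-varying heterogeneity is harder to rule out, because a Poisson process with a random intensity can reproduce other mechanisms exactly. Kingman (1964) characterized the renewal processes that arise in this way, and a recent preprint (arXiv:2612.26908) treats stationary linear Hawkes processes. Jung and Lee (2026) separate excitation from latent signals in parametric families by using third-order cumulants. In neuroscience, slowly varying rates are removed by treating them as constant on short windows (Miura et al., 2006; Amarasingham et al., 2012).

In this paper we keep the product structure of (1), but impose it on the individual subject. The mean is replaced by the subject's own count, and $\alpha(t)\exp(x^\top\beta)$ is replaced by a latent function $\xi(t)$ with no model for its distribution. We obtain three results.

First, among baselines that have third moments and are smoother than Brownian motion, Feller's example is the only obstruction. Every non-affine dependence on the count is identified up to scale. No covariate is needed, follow-up may be arbitrarily short, and censoring may depend on $\xi$. The smoothness threshold is sharp.

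Second, we determine the minimax rate of estimation for bounded baselines at every Sobolev smoothness level, including the critical level $1/2$. As smoothness increases, the exponent of the rate approaches that of $n^{-1/2}$. This happens although each subject contributes a new unknown function and a bounded expected number of events.

Third, we allow a terminal event whose hazard depends on the count and on a second latent function. If both count effects are eventually constant and an observable rank condition holds, both are identified up to scale.

To our knowledge, neither the identification theorem nor the rates were previously known. The proofs rest on an exact identity for events that occur in quick succession. Quick succession is also the source of information in the timing-of-events method of Abbring and van den Berg (2003). The cancellation that we use can be viewed as a difference of the reciprocal characteristics of Markov counting processes (Conforti et al., 2015).

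Section 2 presents the model and the identification theorem. Section 3 constructs the estimator, and Section 4 gives its asymptotic properties. Section 5 treats terminal events, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Model Setup

Let $N(t)$ count a subject's events in $[0,t]$, for $t\le\tau$. Write $T_k$ for the $k$-th event time, with $T_k=\infty$ if $N(\tau)<k$, and write $U_k=T_{k+1}-T_k$ for the gap times. We observe $n$ independent copies of $\{X,C,N(t):t\le C\wedge\tau\}$, where $C$ is the censoring time and $X$ is a possibly empty vector of covariates.

Let $\xi$ be an unobserved, nonnegative, jointly measurable process on $[0,\tau]$, and put $\Xi(t)=\int_0^t\xi(u)\,du$. Let $N_0$ be a pure birth process started at zero, with rates $q_k>0$ satisfying $\sum_k1/q_k=\infty$. The model is
$$N(t)=N_0(\Xi(t)),\qquad\text{so that, given $\xi$, the intensity of $N$ is }\ \xi(t)\,q_{N(t-)}. \tag{2}$$
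The ratio $\theta_j=q_j/q_0$ is the factor by which $j$ previous events multiply the risk of a given subject at a given time. There is no event dependence when $q$ is constant. The scale of $q$ can be absorbed into $\xi$, so only ratios are meaningful. Define the second differences
$$\Delta_k=q_{k-1}-2q_k+q_{k+1},\qquad k\ge1.$$
The sequence $q$ is affine when every $\Delta_k$ vanishes.

To relate (2) to (1), take $\xi(t)=Z\alpha(t)\exp(X^\top\beta)$, where the frailty $Z$ is independent of $X$, $0<EZ<\infty$, and $q$ is bounded. Then $\mu_x(t)=G(e^{x^\top\beta}\int_0^t\alpha)$ with $G(y)=EN_0(Zy)$. Hence (1) holds with $\bar q=G'\circ G^{-1}$, which mixes $q$ with the distribution of $Z$. Model (2) also allows random slopes, time-varying coefficients and unmeasured external covariate processes.

We use the following conditions.

- **(C1)** The process $N_0$ is independent of $(X,\xi,C)$, and $P\{C\ge\tau,\ \Xi(\tau)>0\}>0$.
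- **(C2)** $E\int_0^\tau\xi(t)^3\,dt<\infty$.
- **(C3)** $\omega(u):=E\int_0^{\tau-u}\{\xi(t+u)-\xi(t)\}^2dt=o(u)$ as $u\downarrow0$.

Condition (C1) says that the baseline and the censoring time do not react to the events. They may depend on each other in any way, as the frailty and the censoring time do in Wang et al. (2001). Condition (C3) holds if the paths are Lipschitz with a square-integrable constant. It also holds for the exponential of a fractional Brownian motion with Hurst index above $1/2$. For Brownian motion, $\omega(u)$ is of exact order $u$.

**Theorem 1 (Identification).** *Let $(q,\xi,C)$ and $(\tilde q,\tilde\xi,\tilde C)$ be two models that satisfy (C1)–(C3) and give the same distribution of the observed data.*

*(i) If $q$ is not affine, then $\tilde q=aq$ for some $a>0$. If also $Ee^{\epsilon\Xi(\tau)}<\infty$ for some $\epsilon>0$, then the law of $(X,a\tilde\Xi)$ given $\tilde C\ge\tau$ equals the law of $(X,\Xi)$ given $C\ge\tau$.*

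*(ii) If $q$ is affine, then so is $\tilde q$. If in addition $\xi$ is bounded, then some model that satisfies (C1)–(C3) and has constant rates gives the same distribution.*

*(iii) In (C3), $o(u)$ cannot be replaced by $O(u)$. For every $q$ and every $q_0'>q_0$, the model with $\xi\equiv1$ and $C\equiv\tau$ gives the same distribution as a model with rates $(q_0',q_1,q_2,\ldots)$, a bounded baseline, and $\omega(u)\le u$.*

The second assertion of (ii) is Feller's example. Part (i) shows that there is no other example of its kind.

Once $q$ is known, regression effects follow. Put $W(k)=\sum_{j<k}1/q_j$, the discrete counterpart of the integral $\int1/\bar q$ that solves (1). Then $E\{W(N(t))\mid X,\xi,C\}=\Xi(t)$. Suppose that $E\{\xi(t)\mid X,C\}=\alpha(t)e^{X^\top\beta}$ and that $\mathrm{Var}(X\mid C\ge\tau)$ is nonsingular. Under (i), the whole vector $\beta$ is then identified, without the normalization $\beta_1=1$ used for (1) and without a continuous covariate.

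## 3 Estimation from Short Gap Times

### 3.1 An Identity That Removes the Baseline

The idea is easiest to see for a fixed, positive and differentiable $\xi$. The density of a history with events at $t_1<\cdots<t_m$ is
$$\prod_{j=1}^m q_{j-1}\xi(t_j)\cdot\exp\Big\{-\int_0^\tau\xi(t)q_{N(t)}\,dt\Big\}. \tag{3}$$
Its logarithmic derivative in $t_k$ is $\xi'(t_k)/\xi(t_k)+(q_k-q_{k-1})\xi(t_k)$. Subtract this from the derivative in $t_{k+1}$, and let the two times meet at $t$. The term $\xi'/\xi$ cancels, leaving $\Delta_k\xi(t)$. The remaining factor $\xi(t)$ is measured by the rate at which a third event follows immediately.

To make this precise, fix an infinitely differentiable $\phi\not\equiv0$ with $0\le\phi\le1$ and compact support in $(0,\tau)$, and set $\phi(\infty)=0$. For a bounded function $\psi$ on the nonnegative integers, put $\Psi=1(C\ge\tau)\psi(N(\tau))$. For $k\ge1$, define weighted densities of one gap and of two consecutive gaps by
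$$g_k^\psi(u)\,du=E\{\Psi\,\phi(T_k)\phi(T_{k+1});\ U_k\in du\},$$
$$c_k^\psi(u,w)\,du\,dw=E\{\Psi\,\phi(T_k)\phi(T_{k+2});\ U_k\in du,\ U_{k+1}\in dw\}.$$
Using continuous versions, set
$$c_k[\psi]=c_k^\psi(0,0),\qquad c_0[\psi]=0,\qquad D_k[\psi]=2(g_k^\psi)'(0+)+c_k[\psi]+c_{k-1}[\psi].$$
These quantities are determined by the distribution of the observed data.

For the birth process, write $p_k(y)=P\{N_0(y)=k\}$, and let $v_k^\psi(y)$ be the expectation of $\psi(N_0(y))$ when the process starts from $k$. For a bounded function $F$, put
$$\nu_k(F)=q_{k-1}q_k\,E\Big[1(C\ge\tau)\int_0^\tau\phi(t)^2\xi(t)^3\,p_{k-1}(\Xi(t))\,F(\Xi(\tau)-\Xi(t))\,dt\Big].$$

**Proposition 2 (Short-gap identity).** *Under (C1)–(C3), the continuous versions and the derivative above exist, and*
$$D_k[\psi]=\Delta_k\,\nu_k(v_{k+1}^\psi),\qquad c_k[\psi]=q_{k+1}\,\nu_k(v_{k+2}^\psi). \tag{4}$$
*Suppose also that $E\{1(C\ge\tau)\int\phi^2\xi^3\}>0$. Then $c_k[1]>0$ for all $k\ge1$, and $\rho_k:=D_k[1]/c_k[1]$ equals $\Delta_k/q_{k+1}$. Equivalently,*
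$$q_{k-1}=2q_k-(1-\rho_k)q_{k+1}. \tag{5}$$
*If moreover $\Delta_r\ne0$, then for every $j\ge r+1$ we have $D_r[1_{=j}]\neq0$ and*
$$\frac{q_j}{q_{r+1}}=\frac{D_r[1_{\le j}]-\rho_r\,c_r[1_{\le j}]}{D_r[1_{=j}]}, \tag{6}$$
*where $1_{\le j}$ and $1_{=j}$ are the indicators of $\{0,\ldots,j\}$ and $\{j\}$.*

Recursion (5) alone leaves one ratio undetermined, and (6) supplies it. By (4), when $\Delta_r\neq0$ the functionals $D_r$ and $c_r$ describe two populations with the same distribution of future latent exposure. They differ only in that the second has had one more event. Comparing their final counts reveals the effect of that event.

### 3.2 The Estimator

Fix $J\ge3$. We estimate $\theta=(\theta_1,\ldots,\theta_J)$ and leave the rates beyond $q_J$ unspecified. Let $\mathcal S$ consist of the constant function $1$ and the functions $1_{\le j}$ and $1_{=j}$ for $j\le J$.

Let $s$ be the smoothness index of Section 4. Choose bounded kernels $K_0,K_1$ supported on $[0,1]$ such that
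$$\int_0^1K_a(x)x^i\,dx=1(i=a),\qquad a=0,1,\quad 0\le i\le\lceil2s\rceil.$$
Polynomials of degree $\lceil 2s\rceil$ suffice. Write $\mathbb P_n$ for the sample average. For a bandwidth $h$, $1\le k\le J-1$ and $\psi\in\mathcal S$, define $\hat c_0[\psi]=0$ and
$$\hat c_k[\psi]=h^{-2}\,\mathbb P_n\{\Psi\,\phi(T_k)\phi(T_{k+2})K_0(U_k/h)K_0(U_{k+1}/h)\},$$
$$\hat D_k[\psi]=2h^{-2}\,\mathbb P_n\{\Psi\,\phi(T_k)\phi(T_{k+1})K_1(U_k/h)\}+\hat c_k[\psi]+\hat c_{k-1}[\psi].$$
A summand is zero when one of its event times is infinite. For $s>1/2$, take $h=n^{-1/(4s+1)}$. For $s=1/2$, average each statistic over all bandwidths $h=2^{-i}$ in $[n^{-1/4},n^{-1/8}]$.

The estimator is computed in three steps.

1. Put $\hat\rho_k=\hat D_k[1]/\hat c_k[1]$, and choose $r\in\{1,\ldots,J-2\}$ to maximize $|\hat D_r[1]|$.
2. Set $\hat q_{r+1}=1$. Obtain $\hat q_{r+2},\ldots,\hat q_J$ from the sample version of (6), and then $\hat q_r,\ldots,\hat q_0$ from the sample version of (5).
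3. Put $\hat\theta_j=\hat q_j/\hat q_0$, truncated to $[M^{-3},M^3]$ with $M$ as in (C4) below. If a denominator vanishes, put $\hat\theta_j=1$.

No optimization is required, and no subject's baseline is estimated.

## 4 Asymptotic Results

For $s>0$, let $\|f\|_s$ be the Sobolev norm of $f$ on $[0,\tau]$, defined as the smallest $H^s(\mathbb R)$ norm of an extension of $f$. Fix constants $M\ge2$, $L>\|1\|_s^2$ and $0<\kappa<\min\{1,\int\phi^2\}$. We add the following conditions.

- **(C4)** $0\le\xi\le M$, $\ M^{-1}\le q_k\le M$ for $k\le J$, and $E\{1(C\ge\tau)\int\phi^2\xi^3\}\ge\kappa$.
- **(C5)** $E\|\xi\|_s^2\le L$.
- **(C6)** $\max_{1\le k\le J-2}|\Delta_k|\ge\kappa$.

Condition (C4) bounds the intensities and ensures that events are observed. Condition (C5) measures smoothness on average over subjects, and it implies (C3) when $s\ge1/2$. Condition (C6) separates $q$ from the affine case. Let $\mathcal M_s$ be the class of models that satisfy (C1), (C4) and (C5), and let $\mathcal M_s^*$ be the subclass that also satisfies (C6). Define
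$$\delta_n=\begin{cases}1,&0<s<1/2,\\ 1/\log n,&s=1/2,\\ n^{-(2s-1)/(4s+1)},&s>1/2.\end{cases}$$

**Theorem 3 (Minimax rate).** *For every $s>0$ and $1\le j\le J$, as $n\to\infty$,*
$$\inf_{\tilde\theta_j}\ \sup_{\mathcal M_s^*}\ \{E(\tilde\theta_j-\theta_j)^2\}^{1/2}\asymp\delta_n,$$
*where the infimum is over all estimators. For $s\ge1/2$, the estimator of Section 3.2 attains this rate.*

One derivative gives the rate $n^{-1/5}$, and two derivatives give $n^{-1/3}$. For $s>1/2$, the rate is the one for estimating the first derivative of a density of smoothness $2s$. The smoothness doubles because the gap-time density is a cross-correlation of two functions of smoothness $s$. A similar doubling occurs for quadratic functionals (Bickel and Ritov, 1988).

The same rate governs testing, where (C6) is not needed. Let $H_0$ consist of the models in $\mathcal M_s$ with constant $q$. Let $H_1(A)$ consist of those with $\max_{1\le k\le J-1}|\Delta_k|\ge A\delta_n$. The risk of a test is the sum of its maximal error probabilities under the two hypotheses.

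**Theorem 4 (Optimal testing).** *Let $s\ge1/2$ and $\gamma\in(0,1)$. There are constants $A_0,A_1,A_2>0$ such that the following hold for all large $n$. The test that rejects when $\max_{k\le J-1}|\hat D_k[1]|>A_0\delta_n$ has risk at most $\gamma$ for $H_0$ against $H_1(A_2)$. Every test has risk at least $1-\gamma$ for $H_0$ against $H_1(A_1)$.*

For standard errors, note that the statistics of Section 3.2 form the average $\bar Y$ of independent vectors $Y_1,\ldots,Y_n$. Let $\hat S$ be their sample covariance matrix. With $r$ held fixed, the untruncated estimator is a rational function $H(\bar Y)$. Put $\hat V=h^3\,\nabla H(\bar Y)\,\hat S\,\nabla H(\bar Y)^\top$.

**Theorem 5 (Asymptotic normality).** *Let $s>1/2$, fix a model in $\mathcal M_s$, and use a bandwidth with $nh^3\to\infty$ and $nh^{4s+1}\to0$.*

*(i) If the estimator uses a fixed $r\le J-2$ with $\Delta_r\ne0$, then*
$$(nh^3)^{1/2}(\hat\theta-\theta)\to_d N(0,V),$$
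*where $V$ has positive diagonal entries and $\hat V\to V$ in probability.*

*(ii) If $\Delta_k=0$ for some $k\le J-1$, then $\hat D_k[1]$ divided by its sample standard error converges in distribution to $N(0,1)$.*

Part (i) gives Wald intervals for the effects of previous events. Part (ii) gives a test of no event dependence with a standard normal reference distribution.

## 5 Terminal Events

Meng et al. (2025) suggest coupling recurrent and terminal events through a shared frailty. The short-gap identity extends to such a pair, and the two latent functions need not be proportional.

Given $(X,\xi,\eta)$, suppose that a subject with $k$ previous events has a recurrence with intensity $\xi(t)q_k$ and a terminal event with intensity $\eta(t)\ell_k$. Here $\ell_k>0$, and $\eta\ge0$ is a second latent process. Observation ends at the terminal event or at $\tau$.

Define $g_k$, $c_k$ and $D_k$ as in Section 3.1, with $\Psi$ replaced by a bounded function $z(X)$. Define $d_k$ in the same way as $c_k$, with $T_{k+2}$ replaced by the time of a terminal event that follows exactly $k+1$ recurrences.

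**Theorem 6 (Coupled recurrent and terminal events).** *Suppose that $\xi$ satisfies (C2) and (C3), and that $E\int_0^\tau\eta^3<\infty$. Then, for every $k\ge1$,*
$$D_k+d_k=\frac{q_{k-1}-2q_k+q_{k+1}}{q_{k+1}}\,c_k+\frac{\ell_{k-1}-2\ell_k+\ell_{k+1}}{\ell_{k+1}}\,d_k. \tag{7}$$
*Suppose further that, for each $k\le J$, two choices of $(\phi,z)$ give linearly independent vectors $(c_k,d_k)$. Then, among such models with $q_k$ and $\ell_k$ constant for $k\ge J$, both sequences are identified up to scale.*

The rank condition involves only the distribution of the observed data. No smoothness of $\eta$ is required, and the dependence between $\xi$ and $\eta$ is unrestricted.

## 6 Conclusion

At the subject level, the product structure of the ODE model is enough to separate nonlinear count dependence from smooth time-varying heterogeneity. The baseline cancels from a combination of short-gap frequencies. This gives an identification theorem with a sharp smoothness threshold and an explicit estimator with the minimax rate.

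The results have limits. Model (2) lets the past act only through the count, so a transient effect of the latest event would alter the identity and could be mistaken for curvature in $q$. The method needs accurately recorded event times and no refractory period. The rate theory assumes bounded baselines and a known $s$. Its lower bounds use rare subjects whose baseline rises quickly from zero, and we have not determined the rates for smaller classes that exclude them. We have not studied finite-sample performance.

## Appendix A. Proofs

Replacing $\xi$ by $\xi\,1(C\ge\tau)$ leaves the quantities of Section 3 unchanged and preserves (C2)–(C5). We therefore omit the indicator $1(C\ge\tau)$. We write $L^3$ for $L^3(P\times dt)$. In statements about $\mathcal M_s$, constants implied by $\lesssim$ depend only on $s,\tau,J,M,L,\kappa,\phi$ and the kernels.

### A.1 Proof of Proposition 2

**Lemma 7.** *Let $\xi\in L^3$. Let $\pi$ and $v$ be uniformly bounded processes with absolutely continuous paths, and let $b$ be a nonnegative process, with $\dot\pi,\dot v,b\in L^3$. For $t\le t'$ put*
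$$R(t,t')=\phi(t)\phi(t')\pi(t)v(t')\exp\Big(-\int_t^{t'}b\Big),\qquad g(u)=E\int\xi(t)\xi(t+u)R(t,t+u)\,dt.$$
*Then, as $u\downarrow0$,*
$$g(u)=g(0)+\frac u2E\int\phi^2\xi^2(\pi\dot v-\dot\pi v-2b\pi v)\,dt+O(\omega(u))+o(u).$$

*Proof.* Apply $2xy=x^2+y^2-(x-y)^2$ and translate one of the integrals. This gives
$$g(u)=\frac12E\int\xi(t)^2\{R(t,t+u)+R(t-u,t)\}\,dt-\frac12E\int\{\xi(t+u)-\xi(t)\}^2R(t,t+u)\,dt. \tag{8}$$
The last term is $O(\omega(u))$, because $R$ is bounded.

For $F\in L^3$, the averages of $F$ over $[t,t+u]$ and over $[t-u,t]$ converge to $F$ in $L^3$. Hence the difference quotients of $\pi$ and $v$ converge in $L^3$ on the support of $\phi$. The quotient $u^{-1}\{1-\exp(-\int_t^{t+u}b)\}$ converges to $b$ almost everywhere. It is dominated by the average of $b$, which converges in $L^3$, so it also converges in $L^3$. The same holds for its backward version. All other factors are bounded and converge pointwise. Therefore, in $L^3$,
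$$u^{-1}\{R(t,t+u)-R(t,t)\}\to\phi\dot\phi\,\pi v+\phi^2\pi(\dot v-bv),$$
$$u^{-1}\{R(t-u,t)-R(t,t)\}\to-\phi\dot\phi\,\pi v-\phi^2(\dot\pi+b\pi)v.$$
Add these limits, and integrate against $\xi^2\in L^{3/2}$ using Hölder's inequality. ∎

*Proof of Proposition 2.* Suppress the superscript $\psi$. On $[0,\tau]$ define
$$\begin{aligned}
f_1&=q_{k-1}q_k\,\phi\,\xi\,p_{k-1}(\Xi)\,e^{q_k\Xi},& f_2&=\phi\,\xi\,e^{-q_k\Xi}\,v_{k+1}(\Xi(\tau)-\Xi),\\
f_3&=q_{k+1}\,\xi\,e^{(q_{k+1}-q_k)\Xi},& f_4&=\phi\,\xi\,e^{-q_{k+1}\Xi}\,v_{k+2}(\Xi(\tau)-\Xi),
\end{aligned}$$
and extend these functions by zero. Conditioning on $\xi$ and using the Markov property of $N_0$ gives, for $u,w\ge0$,
$$g_k(u)=E\int f_1(t)f_2(t+u)\,dt,\qquad c_k(u,w)=E\int f_1(t-u)f_3(t)f_4(t+w)\,dt. \tag{9}$$
In each product the exponentials combine into a factor of at most one. Each integrand is thus a product of two or three translates of $\xi$ and a bounded factor that is continuous in $(u,w)$. Continuity of translation in $L^3$ shows that both functions in (9) are continuous, including at the origin. Setting $u=w=0$ gives the second formula in (4).

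The forward and backward equations of the birth process are
$$p_{k-1}'=q_{k-2}p_{k-2}-q_{k-1}p_{k-1},\qquad v_{k+1}'=q_{k+1}(v_{k+2}-v_{k+1}),$$
where $q_{-1}p_{-1}=0$. Both derivatives are bounded. Lemma 7 therefore applies with $\pi(t)=p_{k-1}(\Xi(t))$, $v(t)=v_{k+1}(\Xi(\tau)-\Xi(t))$ and $b=q_k\xi$. By (C3),
$$2g_k'(0+)=q_{k-1}q_k\,E\int\phi^2\xi^3\{\Delta_k\,p_{k-1}v_{k+1}-q_{k+1}p_{k-1}v_{k+2}-q_{k-2}p_{k-2}v_{k+1}\}\,dt,$$
where each $p$ is evaluated at $\Xi(t)$ and each $v$ at $\Xi(\tau)-\Xi(t)$. The three terms are $\Delta_k\nu_k(v_{k+1})$, $-c_k[\psi]$ and $-c_{k-1}[\psi]$. This proves (4).

For every $y\ge0$,
$$\int_0^\tau\xi(t)\,1\{\Xi(t)\le y\ \text{ or }\ \Xi(\tau)-\Xi(t)\le y\}\,dt\le2y. \tag{10}$$
Taking $y=0$ shows that both arguments are positive at almost every $t$ with $\xi(t)>0$. Hence, if $E\int\phi^2\xi^3>0$, then $\nu_k(F)>0$ for every bounded $F$ that is positive on $(0,\infty)$. Taking $\psi=1$ in (4) now gives $c_k[1]>0$ and (5).

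Finally, let $j\ge r+1$ and $\psi=1_{\le j}$. The backward equation gives $(v^\psi_{r+1})'=q_{r+1}(v^\psi_{r+2}-v^\psi_{r+1})$. The forward equation gives $(v^\psi_{r+1})'=-q_jv_{r+1}^{1_{=j}}$. Combining these with (4),
$$D_r[\psi]-\rho_rc_r[\psi]=\Delta_r\,\nu_r(v^\psi_{r+1}-v^\psi_{r+2})=\frac{q_j}{q_{r+1}}\,D_r[1_{=j}].$$
Since $v_{r+1}^{1_{=j}}$ is positive on $(0,\infty)$, we have $D_r[1_{=j}]\ne0$ when $\Delta_r\neq0$. This proves (6). ∎

### A.2 Proof of Theorem 1

By (C1), we can choose $\phi$ with $E\int\phi^2\xi^3>0$. Then $c_1[1]>0$. This number is the same in both models, so $E\int\phi^2\tilde\xi^3>0$ as well. Proposition 2 shows that the two models have the same $\rho_k$. In particular, either both sequences are affine or neither is.

*(i)* Choose $r$ with $\rho_r\ne0$. Formula (6) determines $q_j/q_{r+1}$ for all $j\ge r+1$. Formula (5), applied for $k=r+1,r,\ldots,1$, determines the remaining ratios. Thus $\tilde q=aq$.

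Rescale the second model to $(q,a\tilde\xi)$. Given $(X,\xi,C)$, the process $W_t=W(N(t))$ has the deterministic compensator $\Xi(t)$. Integrate out the last variable and use induction on $m$. For every nonnegative measurable $F$, this gives
$$E\Big[\int_{t_1<\cdots<t_m}F\,dW_{t_1}\cdots dW_{t_m}\ \Big|\ X,\xi,C\Big]=\int_{t_1<\cdots<t_m}F\prod_{j=1}^m\xi(t_j)\,dt_1\cdots dt_m.$$
Every product of values of $\Xi$ has the form of the right-hand side. Consequently, conditionally on any event $\{X\in A,\ C\ge\tau\}$ of positive probability, $\Xi$ and $a\tilde\Xi$ have the same mixed moments. The exponential moment ensures that these moments determine the finite-dimensional distributions.

*(ii)* It remains to prove the second assertion. After rescaling, $q_k=1+ak$ with $a\ge0$, and we may assume $a>0$. Let $Z$ be an independent gamma variable with mean $1$ and variance $a$. Consider a Poisson process with cumulative intensity $Z(e^{ay}-1)/a$. After $k$ events by time $y$, the posterior mean of $Z$ is $(1+ak)e^{-ay}$. Its intensity given its own past is therefore $1+ak$, so it has the law of $N_0$. Hence constant rates and the baseline $Z\xi e^{a\Xi}$ give the same observed distribution. This baseline satisfies (C1)–(C3), because $e^{a\Xi}$ is uniformly bounded and Lipschitz.

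*(iii)* Put $\epsilon=1-q_0/q_0'$. Let $V=0$ with probability $1-\epsilon$, and otherwise let $V$ be exponential with rate $q_0$. Use the baseline $1(t>V)$ and the rates $(q_0',q_1,\ldots)$. On the half-line, the first event time has Laplace transform
$$\Big(1-\epsilon+\frac{\epsilon q_0}{q_0+x}\Big)\frac{q_0'}{q_0'+x}=\frac{q_0}{q_0+x}.$$
It is therefore exponential with rate $q_0$. After the first event the baseline equals one, and the two models evolve identically. Each path has at most one jump, of size one, so $\omega(u)\le u$. ∎

### A.3 Accuracy of the Short-Gap Statistics

We use two standard facts about Sobolev spaces. First, for $s>0$,
$$\|fg\|_s\lesssim\|f\|_\infty\|g\|_s+\|f\|_s\|g\|_\infty. \tag{11}$$
On the line, this is the product inequality of Bahouri et al. (2011, Section 2.8). It transfers to $[0,\tau]$ through an extension by higher-order reflection, which is bounded on both $H^s$ and $L^\infty$.

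Second, (C5) with $s\ge1/2$ implies
$$\omega(u)\lesssim u,\qquad\omega(u)=o(u),\qquad\int_0^\tau u^{-2}\omega(u)\,du\lesssim1. \tag{12}$$
These follow from Plancherel's theorem applied to an extension of $\xi$. One uses, respectively, the bound $|e^{i\zeta u}-1|^2\le2|\zeta|u$, dominated convergence, and $\int_0^\infty u^{-2}|e^{i\zeta u}-1|^2du=\pi|\zeta|$.

**Lemma 8.** *Let $s\ge1/2$, $1\le k\le J-1$ and $\psi\in\mathcal S$. The following hold uniformly over $\mathcal M_s$.*

*(a) $\nu_k(1)\asymp1$, and $\nu_k(v_{k+1}^{1_{=j}})\gtrsim1$ for $k+1\le j\le J$.*

*(b) At a bandwidth $h\le1$, the variances of $\hat c_k[\psi]$ and $\hat D_k[\psi]$ are $O(1/(nh^3))$. If $s>1/2$, their biases are $O(h^{2s-1})$.*

*(c) With the bandwidths of Section 3.2, their mean squared errors are $O(\delta_n^2)$.*

*Proof.* (a) The upper bound is immediate. Take $y=\kappa/(4M^2)$ in (10). The times at which both $\Xi(t)$ and $\Xi(\tau)-\Xi(t)$ exceed $y$ then contribute at least $\kappa/2$ to $E\int\phi^2\xi^3$. By compactness, the transition probabilities in question are bounded below on $[y,M\tau]$, uniformly over the rates allowed by (C4).

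(b) In states $0,\ldots,J$ the intensity is at most $M^2$. A given gap among $U_1,\ldots,U_J$ is therefore observed and at most $h$ with probability at most $M^2h$. By successive conditioning, two different such gaps are both at most $h$ with probability at most $M^4h^2$. The summands are $O(h^{-2})$, so the variance bound follows.

For the bias, we first show that
$$\|f\|_{H^s(\mathbb R)}\lesssim1+\|\xi\|_s\qquad\text{for } f\in\{f_1,\ f_2,\ f_4,\ f_1f_3,\ f_3f_4\}. \tag{13}$$
Since $\psi$ is constant above $J$, all states above $J$ can be merged into one absorbing state. The functions $p$ and $v$ are then given by the exponential of a bounded finite matrix. Each $f$ in (13) thus has the form $\phi\,\xi^aF(\Xi)$ with $a\in\{1,2\}$, where $F(y)=\sum_iF_iy^i$ and $|F_i|\le A^{i+1}/i!$ for a constant $A$. The coefficients may depend on $\Xi(\tau)$, but this bound does not.

We have $\|\Xi\|_\infty\le M\tau$ and $\|\Xi\|_s\lesssim\|\xi\|_s$. Induction with (11) gives $\|\Xi^i\|_s\le(A')^i\|\xi\|_s$ for $i\ge1$ and a constant $A'$. Summing the series gives $\|F(\Xi)\|_s\lesssim1+\|\xi\|_s$. Further applications of (11), followed by multiplication by $\phi$, prove (13).

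Let $\mathcal F$ denote the unitary Fourier transform. By (9),
$$g_k(u)=E\int\overline{\mathcal Ff_1(\zeta)}\,\mathcal Ff_2(\zeta)\,e^{i\zeta u}\,d\zeta.$$
By (13) and (C5), this can be differentiated under the integral. The moment conditions on $K_1$ give
$$\Big|\int_0^1K_1(x)e^{ixy}dx-iy\Big|\lesssim\min\{|y|,|y|^{\lceil2s\rceil+1}\}\le|y|^{2s}.$$
By the Cauchy–Schwarz inequality,
$$\Big|h^{-1}\int_0^1K_1(x)g_k(hx)\,dx-g_k'(0+)\Big|\lesssim h^{2s-1}E\{\|f_1\|_{H^s}\|f_2\|_{H^s}\}\lesssim h^{2s-1}.$$

Next put $f_{1,h}(t)=\int K_0(x)f_1(t-hx)\,dx$ and $f_{4,h}(t)=\int K_0(x)f_4(t+hx)\,dx$. By (9), the bias of $\hat c_k[\psi]$ equals
$$E\int\big\{(f_{1,h}-f_1)\,f_3\,(f_{4,h}-f_4)+(f_{1,h}-f_1)\,f_3f_4+f_1f_3\,(f_{4,h}-f_4)\big\}\,dt.$$
The moment conditions give $|\int K_0(x)e^{ixy}dx-1|\lesssim\min\{|y|^s,|y|^{2s}\}$. In the first term, $f_3$ is bounded and each difference has $L^2$ norm $O(h^s(1+\|\xi\|_s))$. For the other two terms, use Plancherel's theorem, the bound $|y|^{2s}$ and (13). All three terms are $O(h^{2s})$. This proves (b).

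(c) For $s>1/2$, substitute $h=n^{-1/(4s+1)}$ into (b).

Let $s=1/2$, and return to (8). Under (C4), $R(t,t')$ is a function of $(t,t',\Xi(t),\Xi(t'))$ with uniformly bounded derivatives up to order two. On the support of $\phi$, and for small $u$, the errors in the first-order expansions of $R(t,t+u)$ and $R(t-u,t)$ are therefore at most a constant times
$$u^2+|\Xi(t\pm u)-\Xi(t)\mp u\xi(t)|.$$
By (12), the expected integral of this quantity is $O(u^2+\int_0^u\omega^{1/2})=O(u^{3/2})$. Hence
$$|g_k(u)-g_k(0)-ug_k'(0+)|\lesssim\omega(u)+u^{3/2}.$$
The integrand of $c_k(u,w)$ consists of bounded translates of $\xi$ and Lipschitz factors, so (12) also gives $|c_k(u,w)-c_k(0,0)|\lesssim(u+w)^{1/2}$. Both biases at a small bandwidth $h$ are thus
$$O\Big(h^{-2}\int_0^h\omega(u)\,du+h^{1/2}\Big).$$
The sum of $h^{-2}$ over dyadic $h\ge u$ is at most $2u^{-2}$. By (12), the sum of the absolute biases over the bandwidths used is therefore $O(1)$. The number of bandwidths is of order $\log n$, so the average has bias $O(1/\log n)$. Its standard deviation is $O(n^{-1/8})$ by (b). ∎

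### A.4 Two Models That Are Hard to Distinguish

We smooth the jump in the proof of Theorem 1(iii). Fix an infinitely differentiable nondecreasing function $\chi$ that equals $0$ on $(-\infty,-1]$, equals $1$ on $[1,\infty)$, and satisfies $\chi(x)+\chi(-x)=1$.

Let $M^{-1}\le q_k\le M$ for all $k$, let $\epsilon,h\in(0,1/2]$, and put $\lambda=(1-\epsilon)q_0$. Consider two models, both with $C\equiv\tau$ and constant $X$.

- Under $P_0$, the rates are $(\lambda,q_1,q_2,\ldots)$ and $\xi\equiv1$.
- Under $P_1$, the rates are $q$. With probability $1-\epsilon$, $\xi\equiv1$. Otherwise $\xi(t)=\chi((t-V)/h)$, where $V$ is exponential with rate $\lambda$.

**Lemma 9.** *We have $\int(dP_1/dP_0-1)^2\,dP_0\lesssim\epsilon^2h^3$. Under $P_1$,*
$$E\|\xi\|_s^2\le\|1\|_s^2+O(\epsilon B_s(h)),$$
*where $B_s(h)$ equals $1$ for $s<1/2$, $\log(1/h)$ for $s=1/2$, and $h^{1-2s}$ for $s>1/2$.*

*Proof.* By the proof of Theorem 1(iii), the law $P_0$ is also obtained from the description of $P_1$ by replacing $\chi((t-V)/h)$ with $1(t>V)$. Fix a history $t_1<\cdots<t_m$. Put $Q=\prod_{j<m}q_j$ and
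$$e(v)=\exp\Big\{-\int_0^\tau1(t>v)\,q_{N(t)}\,dt\Big\},\qquad e_h(v)=\exp\Big\{-\int_0^\tau\chi\Big(\frac{t-v}h\Big)q_{N(t)}\,dt\Big\}.$$
By (3), the difference between the two densities at this history is
$$\epsilon Q\int_0^\infty\lambda e^{-\lambda v}\Big\{e_h(v)\prod_{j=1}^m\chi\Big(\frac{t_j-v}h\Big)-e(v)\prod_{j=1}^m1(t_j>v)\Big\}\,dv. \tag{14}$$

The function $t\mapsto\chi((t-v)/h)-1(t>v)$ is supported on $[v-h,v+h]$ and is odd about $v$. Hence $e_h(v)=e(v)$ unless $v$ is within $h$ of one of the points $0,t_1,\ldots,t_m,\tau$. In all cases, $|e_h(v)-e(v)|\le2Mh$. Replacing $e_h$ by $e$ therefore changes the integral in (14) by $O((m+2)h^2)$.

After this replacement, the integrand is zero if $m=0$. If $m\ge1$, it vanishes unless $|v-t_1|<h$, so its integral is $O(h)$. Let $\mathcal E$ be the set of histories with $t_1\le h$ or $t_2-t_1\le2h$. Outside $\mathcal E$, the factors with $j\ge2$ equal one for $|v-t_1|<h$, and the integral is
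$$\int_{t_1-h}^{t_1+h}\lambda e^{-\lambda v}e(v)\Big\{\chi\Big(\frac{t_1-v}h\Big)-1(t_1>v)\Big\}\,dv.$$
The expression in braces is odd about $t_1$, and $\lambda e^{-\lambda v}e(v)$ is Lipschitz with constant at most $2M^2$. This integral is therefore $O(h^2)$.

The density of $P_0$ is at least $Qe^{-M\tau}/2$. It follows that
$$|dP_1/dP_0-1|\lesssim\epsilon\{(N(\tau)+2)h^2+h\,1_{\mathcal E}\}.$$
Under $P_0$, the count $N(\tau)$ is stochastically smaller than a Poisson variable with mean $M\tau$, and $P_0(\mathcal E)\le3Mh$. Squaring and integrating proves the first claim.

For the second claim, the path $\chi((t-v)/h)$ vanishes on $[0,\tau]$ if $v>\tau+1$. For $0\le v\le\tau+1$, it has the extension $f(t)=\chi((t-v)/h)-\chi(t-\tau-2)$, which is supported in $[-1,\tau+3]$. Since $\mathcal F\chi'$ decreases rapidly, integration by parts gives
$$|\mathcal Ff(\zeta)|\lesssim(1+|\zeta|)^{-1}(1+h|\zeta|)^{-s-1}.$$
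Thus $\int(1+\zeta^2)^s|\mathcal Ff(\zeta)|^2d\zeta\lesssim B_s(h)$. ∎

### A.5 Proofs of Theorems 3 and 4

*Upper bounds.* For $s<1/2$, a constant estimator has bounded risk. Let $s\ge1/2$, and let $\mathcal R$ be the largest absolute error among the finitely many statistics $\hat c_k[\psi]$ and $\hat D_k[\psi]$. Lemma 8(c) gives $E\mathcal R^2\lesssim\delta_n^2$.

By (4), (C6) and Lemma 8(a), we have $\max_{k\le J-2}|D_k[1]|\gtrsim1$. Suppose that $\mathcal R\le\epsilon_1$ for a sufficiently small constant $\epsilon_1$. The selected index then satisfies $|D_r[1]|\gtrsim1$, and hence $|\Delta_r|\gtrsim1$. All population denominators used by the estimator, namely $c_k[1]$, $D_r[1_{=j}]$ and $q_0/q_{r+1}$, are then bounded away from zero, and all numerators are bounded. After decreasing $\epsilon_1$ if necessary, we obtain $|\hat\theta_j-\theta_j|\lesssim\mathcal R$. If $\mathcal R>\epsilon_1$, truncation gives $|\hat\theta_j-\theta_j|\le M^3\mathcal R/\epsilon_1$. This proves the upper bound in Theorem 3.

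Under $H_0$, every $D_k[1]$ is zero. Under $H_1(A)$, Lemma 8(a) gives $\max_k|D_k[1]|\gtrsim A\delta_n$. By Markov's inequality, choose $A_0$ so that $P(\mathcal R>A_0\delta_n)\le\gamma/2$ throughout $\mathcal M_s$. Then choose $A_2$ so that $\max_k|D_k[1]|>2A_0\delta_n$ under $H_1(A_2)$. This proves the first claim of Theorem 4.

*Lower bounds.* In Lemma 9, take $\epsilon=\epsilon_0\delta_n$ for a small constant $\epsilon_0$. Take $h=n^{-1/(4s+1)}$ if $s>1/2$, and $h=n^{-1/3}$ otherwise. In all cases,
$$n\epsilon^2h^3\le\epsilon_0^2,\qquad\epsilon B_s(h)\le\epsilon_0.$$
The chi-square divergence between the $n$-fold products is at most $\exp\{O(\epsilon_0^2)\}-1$. Their total variation distance can therefore be made arbitrarily small by the choice of $\epsilon_0$. For small $\epsilon_0$, both models satisfy (C5), and both have $E\int\phi^2\xi^3\ge(1-\epsilon)\int\phi^2\ge\kappa$.

For Theorem 3, take $q=(2,1,1,\ldots)$. Then $\Delta_1$ equals $1$ under $P_1$ and $1-2\epsilon$ under $P_0$, so both models belong to $\mathcal M_s^*$ for small $\epsilon_0$. Their values of $\theta_j$ are $1/2$ and $1/\{2(1-\epsilon)\}$, which differ by at least $\epsilon/2$. Any estimator defines a test by choosing the nearer of these values. The two error probabilities of a test sum to at least one minus the total variation distance. Under one of the models, the estimation error is therefore at least $\epsilon/4$ with probability bounded away from zero. This proves the lower bound.

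For Theorem 4, take $q\equiv1$. Then $P_1$ belongs to $H_0$. The model $P_0$ has $\Delta_1=-\epsilon$, so it belongs to $H_1(\epsilon_0)$. Choose $\epsilon_0$ so that the total variation distance is at most $\gamma$, and set $A_1=\epsilon_0$. ∎

### A.6 Proof of Theorem 5

Every entry of $Y_i$ is $O(h^{-2})$, is nonzero with probability $O(h)$, and has bounded mean. A product of summands that requires two different gaps to be at most $h$ has expectation $O(h^{-2})$. Hence $h^3\mathrm{Cov}(Y_i)$ converges to a matrix $\Sigma$ whose only nonzero entries pair $\hat D_k[\psi]$ with $\hat D_k[\psi']$ for the same $k$. By continuity in (9), with $\phi^2$ in place of $\phi$, such an entry equals
$$4\int_0^1K_1^2\cdot q_{k-1}q_k\,E\int\phi^4\xi^2\,p_{k-1}(\Xi(t))\,v_{k+1}^{\psi\psi'}(\Xi(\tau)-\Xi(t))\,dt.$$
It is positive when $\psi=\psi'=1$.

The vectors $h^{3/2}Y_i$ are $O(h^{-1/2})=o(n^{1/2})$, so Lindeberg's condition holds. By Lemma 8(b), the bias multiplied by $(nh^3)^{1/2}$ is $O((nh^{4s+1})^{1/2})$, which tends to zero. The errors of the statistics, multiplied by $(nh^3)^{1/2}$, thus converge jointly to $N(0,\Sigma)$. Each entry of $h^3\,\mathbb P_nYY^\top$ has variance $O(1/(nh))$, so $h^3\hat S\to\Sigma$ in probability. Part (ii) follows. The delta method gives part (i), apart from the positivity of $V_{jj}$. The truncation is inactive with probability tending to one.

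The matrix $\Sigma$ is block diagonal in $k$. For $k\ne r$, the $k$-th block enters the estimator only through $\hat\rho_k$, whose limiting variance is positive. If $r\ge2$, then $\partial\theta_j/\partial\rho_1=-q_jq_2/q_0^2\ne0$. If $r=1$, then $\partial\theta_j/\partial\rho_2$ equals $-2q_3q_j/q_0^2$ for $j\ge2$, and equals $q_3(q_0-2q_1)/q_0^2$ for $j=1$.

The only remaining case is $r=j=1$ with $q_0=2q_1$, so that $\rho_1=1$. There $1/\theta_1=2-(1-\rho_1)q_2/q_1$ depends to first order only on $\rho_1$, with a nonzero coefficient. Thus $V_{jj}>0$ in every case. ∎

### A.7 Proof of Theorem 6

Let $\pi_k(t)$ be the probability, given $(X,\xi,\eta)$, that the subject has had $k$ recurrences and no terminal event by time $t$. With $\pi_{-1}=0$,
$$\dot\pi_{k-1}=q_{k-2}\,\xi\,\pi_{k-2}-(q_{k-1}\xi+\ell_{k-1}\eta)\,\pi_{k-1}.$$
The continuity argument following (9) gives
$$c_k=q_{k-1}q_kq_{k+1}\,E\Big\{z(X)\int\phi^2\xi^3\pi_{k-1}\Big\},\qquad d_k=q_{k-1}q_k\ell_{k+1}\,E\Big\{z(X)\int\phi^2\xi^2\eta\,\pi_{k-1}\Big\}.$$
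The function $g_k/(q_{k-1}q_k)$ has the form in Lemma 7, with $\pi=\pi_{k-1}$, $v\equiv z(X)$ and $b=q_k\xi+\ell_k\eta$. Therefore
$$2g_k'(0+)=-c_{k-1}+\frac{q_{k-1}-2q_k}{q_{k+1}}\,c_k+\frac{\ell_{k-1}-2\ell_k}{\ell_{k+1}}\,d_k.$$
Adding $c_{k-1}+c_k+d_k$ to both sides proves (7). Under the rank condition, (7) determines both of its coefficients for each $k\le J$. Normalize $q_J=q_{J+1}=1$ and $\ell_J=\ell_{J+1}=1$. Recursion (5) and its analogue for $\ell$, applied for $k=J,\ldots,1$, then determine both sequences. ∎
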